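# Analysis of the unreconstructed variance of a PCA model under the best scaling of the variables: sharp worst-case orders

Claude

*Autonomous unpublished manuscript*

**Keywords:** Principal component analysis; Unreconstructed variance; Variable scaling; Sensor reconstruction

## Abstract

This paper determines how close the "best reconstruction" of a principal component analysis (PCA) model can come to the best linear reconstruction when the variables may be rescaled freely. The covariance matrix is assumed known and is generated by at most $q$ sources plus uncorrelated noises with arbitrary positive variances. We prove that some scaling, with at most $q$ components, reconstructs every variable within a factor $R_q\sim q/(4\ln q)$ of the optimal error variance, whatever the number of sensors and the signal-to-noise ratios. The scaling comes from a one-parameter family of convex programs, and the order $q/\ln q$ is optimal in the worst case. The variance of reconstruction error (VRE) criterion obeys a different law: after the best scaling, its worst-case ratio to the regression lower bound has exact order $q/\ln^2q$. The improved unreconstructed variance (IUV) criterion has the same lower bound. Its best-scaled ratio to this bound is at most 23 for one source, but is unbounded over processes with two sources.

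## 1. Introduction

A PCA model used in process monitoring can replace a faulty measurement by an estimate computed from the other sensors [1]. The error variance of this estimate is the unreconstructed variance. The VRE criterion adds the normalized unreconstructed variances and retains the number of principal components (PCs) that minimizes the sum [2,3]. Valle, Li and Qin [4] gave conditions under which this number equals the number of sources.

Mnassri, El Adel and Ouladsine [5] showed that the VRE of a correlation matrix is blocked by independent and quasi-independent variables. Once the PC of such a variable is retained, its reconstruction error becomes very large. They examined several changes of data representation, set aside a diagonal one, and applied the VRE to the inverse correlation matrix. The result is the IUV criterion.

Their discussion leaves a question open. Is the obstruction a property of PCA, or only of the units in which PCA is performed? More precisely, *can the variables always be scaled so that one PCA model reconstructs each of them almost as well as its own regression on all the others?* Regression is the natural reference, since it bounds both the VRE and the IUV from below.

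The related literature falls into three groups. The first compares PCA reconstruction with regression for a given model. Nelson, Taylor and MacGregor [6] and Arteaga and Ferrer [7] derived error expressions for projection to the model plane and for conditional mean replacement. The second group chooses the scaling from a noise model, as in maximum likelihood PCA [8,9] and weighted minimum trace factor analysis [10]. How the PCs move under rescaling is studied in [11]. The third group scales a family of vectors to make it well conditioned [12,13]. Conditioning alone cannot answer our question, because the best attainable condition number is unbounded even for two variables. To our knowledge, no earlier work bounds the loss of PCA reconstruction by a function of the number of sources alone, or gives a lower bound valid for all scalings.

This paper provides both. Over processes with at most $q$ sources and any number of sensors, the worst-case ratios to the regression bound are as follows.

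| Quantity | Correlation scaling | Best scaling |
|---|---|---|
| Worst reconstructed variable | unbounded for $q\ge3$ | $\Theta(q/\ln q)$ |
| Minimum of the VRE | unbounded for $q\ge 3$ | $\Theta(q/\ln^2 q)$ |
| Minimum of the IUV | unbounded for $q\ge2$ | unbounded for $q\ge2$ |

These results concern the values of the criteria for a known covariance matrix. They do not assert that a minimizer estimates $q$.

Section 2 introduces the model and a geometric form of the unreconstructed variance. Section 3 states the limitations that no scaling can remove, and Appendix A proves them. Section 4 presents the proposed scaling and its guarantees. Section 5 gives examples, and Section 6 concludes.

## 2. PCA-based reconstruction and properties

### 2.1. Process model and scaling

Let $x\in\mathbb R^m$ be a centred vector with covariance matrix $\Sigma\succ0$, and put $K=\Sigma^{-1}$. We say that $\Sigma$ has *at most $q$ sources* if

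$$\Sigma=\mathring\Sigma+\Psi,\qquad \mathring\Sigma\succeq0,\quad \operatorname{rank}\mathring\Sigma\le q,\quad \Psi\succ0\text{ diagonal}.\tag{1}$$

This is the coloured noise model of [5]. Every $\Sigma\succ0$ has at most $m-1$ sources, as the choice $\Psi=\lambda_{\min}(\Sigma)I$ shows.

A *scaling* is a matrix $D=\operatorname{diag}(d_1,\dots,d_m)\succ0$. The scaled vector $D^{-1/2}x$ has covariance $\Sigma_D=D^{-1/2}\Sigma D^{-1/2}$. The choices $D=I$, $D=\operatorname{diag}\Sigma$ and $D=\Psi$ give covariance, correlation and noise-whitened PCA.

A *PCA model* consists of a scaling, orthonormal eigenvectors $p_1,\dots,p_m$ of $\Sigma_D$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and a number $\ell\in\{0,\dots,m-1\}$ of retained PCs. Ties may be broken in any way. The residual projector is $\tilde C=\sum_{a>\ell}p_ap_a^T$.

### 2.2. The criteria and their common lower bound

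In the original units, the unreconstructed variance of the $j$th variable is [2,5]

$$\sigma_j^2=d_j\,\frac{(\tilde C\Sigma_D\tilde C)_{jj}}{\tilde C_{jj}^2},\tag{2}$$

with $\sigma_j^2=\infty$ if $\tilde C_{jj}=0$. The VRE criterion is $\mathrm{VRE}=\sum_j\sigma_j^2/\Sigma_{jj}$. The IUV criterion is the same expression computed from $\Sigma_D^{-1}$ instead of $\Sigma_D$. Equivalently, it is the VRE of the covariance matrix $K$ under the scaling $D^{-1}$. For $D=\operatorname{diag}\Sigma$ this is the criterion of [5].

The regression of $x_j$ on the other variables has error variance $1/K_{jj}$, and no linear reconstruction does better. The *loss* of the $j$th variable is therefore

$$r_j=K_{jj}\sigma_j^2\ge1 .$$

It follows that

$$\mathrm{VRE}\ge F:=\sum_{j=1}^m\frac1{\Sigma_{jj}K_{jj}} .\tag{3}$$

Each term of $F$ is one minus a squared multiple correlation. Since $F$ is symmetric in $\Sigma$ and $K$, we also have $\mathrm{IUV}\ge F$. We study the three ratios

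$$\gamma_{\max}(\Sigma)=\inf\max_jr_j,\qquad\gamma_{\rm VRE}(\Sigma)=\inf\frac{\rm VRE}{F},\qquad\gamma_{\rm IUV}(\Sigma)=\inf\frac{\rm IUV}{F},$$

where each infimum runs over all scalings and all numbers of PCs. Note that $\gamma_{\rm IUV}(\Sigma)=\gamma_{\rm VRE}(K)$. Also, $\mathrm{VRE}/F$ is an average of the $r_j$ with weights that do not depend on the PCA model. None of these quantities depends on the original units.

### 2.3. Geometric form of the unreconstructed variance

Let $V=[v_1,\dots,v_m]$ be any real matrix with $V^TV=K$, and define

$$S=VDV^T=\sum_jd_jv_jv_j^T,\qquad g_a=\lambda_a^{1/2}VD^{1/2}p_a .$$

Since $D^{1/2}V^TVD^{1/2}=\Sigma_D^{-1}$, the $g_a$ are orthonormal, $Sg_a=\lambda_a^{-1}g_a$, and $S$ vanishes on their orthogonal complement. The residual PCs thus correspond to the *largest* eigenvalues of $S$. Put

$$P=\sum_{a>\ell}g_ag_a^T,\qquad M=\sum_{a>\ell}\lambda_ag_ag_a^T .$$

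Then $SM=P$ and $MSM=M$. Multiplying $D$ by a constant does not change Eq. (2), so we may always assume that $\lambda_a\ge1$ for $a\le\ell$ and $\lambda_a\le1$ for $a>\ell$. In that case

$$M\preceq P,\qquad(I-P)S(I-P)\preceq I.\tag{4}$$

**Lemma 1.** *We have $\sigma_j^2=\infty$ if $Mv_j=0$, and otherwise*

$$\sigma_j^2=\frac{\|Mv_j\|^2}{(v_j^TMv_j)^2}.\tag{5}$$

*If $\|v_j\|=1$, $M\preceq I$, and the largest and smallest nonzero eigenvalues of $M$ have ratio at most $\chi$, then*

$$r_j\le\frac1{v_j^TMv_j},\qquad r_j\le\frac{(1+\chi)^2}{4\chi\,\|Pv_j\|^2}\le\frac{3+\chi}{4\|Pv_j\|^2}.\tag{6}$$

*The second bound does not require $M\preceq I$.*

*Proof.* We have $\langle g_a,v_j\rangle=(\lambda_ad_j)^{-1/2}(p_a)_j$. Hence $v_j^TMv_j=\tilde C_{jj}/d_j$ and $\|Mv_j\|^2=(\tilde C\Sigma_D\tilde C)_{jj}/d_j$, which gives Eq. (5). The first bound in Eq. (6) follows from $M^2\preceq M$. The second is Kantorovich's inequality [14], applied to $y=Pv_j$ on the range of $P$:

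$$\|My\|^2\|y\|^2\le\frac{(1+\chi)^2}{4\chi}\,(y^TMy)^2 .\qquad\square$$

## 3. Analysis of the VRE and IUV criteria under arbitrary scaling

### 3.1. Limitation of the VRE criterion

Rescaling cannot bring PCA reconstruction within a universal constant of regression.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $q\ge2$, some $\Sigma$ with at most $q$ sources satisfies*

$$\gamma_{\max}(\Sigma)\ge c\,\frac q{\ln q},\qquad\gamma_{\rm VRE}(\Sigma)\ge c\,\frac q{\ln^2q}.$$

The example in Appendix A consists of about $\ln q$ groups of variables. Reconstructing one group well forces the next group to receive large weights $d_j$, and the last group cannot be reconstructed well in this way.

### 3.2. Limitation of the IUV criterion

Inversion preserves the bound $F$ but not the source structure (1). The consequence is a sharp change between one and two sources.

**Theorem 2.** *If $\Sigma$ has at most one source, then $\gamma_{\rm IUV}(\Sigma)\le23$. Over matrices with at most two sources and any number of variables, $\gamma_{\rm IUV}$ is unbounded.*

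The second assertion is proved in Appendix A.

*Proof of the first assertion.* Normalize $\Sigma=\Psi+aa^T$ to unit diagonal. We apply Section 2.3 to the covariance matrix $K$. Its inverse $\Sigma$ is the Gram matrix of the unit vectors $v_j=\sqrt{\psi_j}\,e_j+a_ju$, where $u,e_1,\dots,e_m$ are orthonormal. Put

$$J=\{j:a_j^2\le\tfrac12\},\qquad\beta_j=a_j/\sqrt{\psi_j}\ \ (j\in J),\qquad X=\|\beta\|^2 .$$

We allow zero weights and let $P$ project onto the range of $S$. Zero weights can afterwards be replaced by small positive ones, because the positive eigenvalues of $S$ are separated from zero. Take $d_j=1/\psi_j$ for $j\in J$.

Suppose $X\ge2$, and give all other variables weight zero. Then $S$ has eigenvalue 1 on $\{\sum_Jy_je_j:y\perp\beta\}$. Its only other nonzero eigenvalue is $1+X$, with eigenvector $\sum_J\beta_je_j+Xu$. For $j\in J$ we have $\beta_j^2\le1$, so $v_j^TMv_j\ge\psi_j(1-\beta_j^2/X)\ge1/4$ and $r_j\le4$. For $j\notin J$, the vector $Pv_j$ is an eigenvector, so $r_j=(1+X)/(a_j^2X)\le3$.

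Suppose $X<2$. Give weight 1 to one index $i\notin J$, if there is one, and weight zero to the remaining indices. The nonzero eigenvalues of $S$ are those of the quadratic form

$$\|y\|^2+\psi_it^2+(\beta^Ty+a_it)^2,$$

with $t$ absent if there is no such $i$. They are at most 4. They are at least $1/5$, because $(\beta^Ty+a_it)^2\ge a_i^2t^2/5-(\beta^Ty)^2/4$. Variables of positive weight have $\|Pv_j\|=1$, and the others have $\|Pv_j\|^2\ge\langle v_j,v_i\rangle^2\ge1/4$. Eq. (6) with $\chi=20$ gives $r_j<23$. $\square$

## 4. Proposed scaling

### 4.1. Motivation and principle

Eq. (6) shows two competing requirements. Every $v_j$ needs a substantial projection on the residual eigenvectors, and the residual eigenvalues must not be widely spread. Noise whitening makes the $m-q$ smallest eigenvalues of $\Sigma_D$ equal, but gives no control of the projections. We therefore let the assumed noise variances increase, and we penalize the resulting spread.

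Throughout this section, the original units are chosen so that $K_{jj}=1$, and $V=K^{1/2}$. The $v_j$ are then unit vectors. Write $X_+$ for the positive part of a symmetric matrix $X$. For $\tau>1$ and a diagonal $D_0\succ0$, we minimize

$$J_\tau(D)=\operatorname{tr}(I-S)_++(\tau-1)\operatorname{tr}(S-I)_+=m-\operatorname{tr}S+\tau\operatorname{tr}(S-I)_+\tag{7}$$

over diagonal $D\succeq D_0$. The objective is convex and coercive, and the problem is a semidefinite program. It applies the quantile loss of [15] to the eigenvalues of $S-I$. Its formal limit $\tau\to\infty$ is a weighted minimum trace problem of the kind studied in [10].

Choose a minimizer $D_\tau$, and **retain the PCs of $\Sigma_{D_\tau}$ whose eigenvalues exceed 1**. Then $P$ is the spectral projector of $S$ for $[1,\infty)$, and Eq. (4) holds. Let

$$G(\tau)=J_\tau(D_\tau),\qquad T(\tau)=\operatorname{tr}(S-I)_+\ \text{ at }D=D_\tau .$$

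**Lemma 2.** *For every $\tau>1$ and every $j$,*

$$\|Pv_j\|^2\ge\frac1\tau,\qquad r_j\le\frac{1+T(\tau)/4}{\|Pv_j\|^2}\le\tau\Big(1+\frac{T(\tau)}4\Big).\tag{8}$$

*The function $T$ is nonincreasing, and for every $h>1$,*

$$\int_1^hT(\tau)\,d\tau\le G(h).\tag{9}$$

*Proof.* Increasing $d_j$ by $t>0$ is feasible and increases $\operatorname{tr}S$ by $t$. Let $Q_t$ project onto the positive eigenspace of $S+tv_jv_j^T-I$. Optimality and the identity $\operatorname{tr}X_+=\max_{0\preceq Q\preceq I}\operatorname{tr}QX$ give

$$t\le\tau\big[\operatorname{tr}(S+tv_jv_j^T-I)_+-\operatorname{tr}(S-I)_+\big]\le\tau t\,v_j^TQ_tv_j .$$

A limit point $Q$ of $Q_t$ as $t\to0$ satisfies $\operatorname{tr}Q(S-I)=\operatorname{tr}(S-I)_+$. It therefore vanishes on the eigenvectors of $S$ with eigenvalue below 1, so $Q\preceq P$. This proves $\|Pv_j\|^2\ge1/\tau$, and in particular $\ell<m$. The eigenvalues of $S$ on the range of $P$ lie in $[1,1+T]$, so Eq. (6) completes the proof of Eq. (8).

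For $1<\tau'<\tau$, evaluating each objective at the other minimizer gives

$$(\tau-\tau')T(\tau)\le G(\tau)-G(\tau')\le(\tau-\tau')T(\tau').$$

Thus $T$ is nonincreasing. Summing the left inequality over finer and finer partitions, and using $G\ge0$, yields Eq. (9). $\square$

The source model enters through one identity. The matrix $S$ associated with $D=\Psi$ is

$$S_\Psi=I-K^{1/2}\mathring\Sigma K^{1/2}.\tag{10}$$

Hence $0\prec S_\Psi\preceq I$, and $I-S_\Psi$ has rank and trace at most $q$. If $D\succeq\Psi$, then $S\succeq S_\Psi$ has at most $q$ eigenvalues below 1, so $\ell\le q$.

### 4.2. Guarantee for every variable

For $q\ge1$, let $R_q>1$ be the solution of

$$R\ln R-R+1=q/4 .\tag{11}$$

Then $R_q\sim q/(4\ln q)$ as $q\to\infty$.

**Theorem 3.** *Let $\Sigma$ satisfy Eq. (1) with $q\ge1$, and take $D_0=\Psi$. For some $\tau\in(1,R_q]$, the proposed model retains at most $q$ PCs and satisfies*

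$$\sigma_j^2\le\frac{R_q}{K_{jj}}\qquad\text{for all }j=1,\dots,m .$$

*Proof.* By Eq. (10), $G(h)\le J_h(\Psi)\le q$ for every $h>1$. If the assertion fails, Eq. (8) gives $T(\tau)>4(R_q/\tau-1)$ throughout $(1,R_q]$. Then

$$\int_1^{R_q}T(\tau)\,d\tau>4(R_q\ln R_q-R_q+1)=q,$$

which contradicts Eq. (9). $\square$

**Remark 1.** The noise variances need not be known. For any positive diagonal $D_0\preceq\Psi$, the matrix $\Psi$ remains feasible, and the same proof gives $\max_jr_j\le R_q$. Only the assertion $\ell\le q$ uses $D_0=\Psi$. The parameter $\tau$ is selected by evaluating $\max_jr_j$, which requires only $\Sigma$.

### 4.3. Guarantee for the VRE criterion

An average of the losses can be made smaller by a second logarithmic factor. The idea is that, after a suitable choice of $D_0$, most variables can approach the bound (8) only for a short range of values of $\ln\tau$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\Sigma$ satisfy Eq. (1) with $q\ge2$, and let $\omega_j\ge0$ sum to 1. Then some PCA model with $D\succeq\Psi$ and $\ell\le q$ satisfies*

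$$\sum_j\omega_jr_j\le C\,\frac q{\ln^2q}.$$

*In particular, $\gamma_{\rm VRE}(\Sigma)\le Cq/\ln^2q$.*

*Proof.* Put $h=q^{1/16}$. By Theorem 3, we may assume $h\ge4$. Define

$$A=\sum_j\omega_jv_jv_j^T,\qquad D_0=\Psi+h^8\operatorname{diag}(\omega).$$

Then $\operatorname{tr}A=1$, and every feasible $D$ has $S\succeq h^8A$. Eq. (10) gives $G(h)\le J_h(D_0)\le q+h^9\le2q$. By Lemma 2, for $\tau\in[2,h]$,

$$\int_1^hT\le2q,\qquad T(\tau)\le\frac{2q}{\tau-1}\le\frac{4q}\tau,\qquad r_j\le\tau+q\le2q .\tag{12}$$

Let $U$ project onto the eigenvectors of $A$ with eigenvalues above $h^{-4}$, so that $\operatorname{rank}U\le h^4$. Put $\eta_j=\|Uv_j\|^2$. These numbers do not depend on $\tau$.

Fix $\tau\in[2,h]$. Let $H\preceq P$ project onto the eigenvectors of $S$ with eigenvalues above $Y=1+q/(h\tau)$. By Eq. (12), $\operatorname{rank}H\le4h$. Eq. (4) gives $(I-P)A(I-P)\preceq h^{-8}I$. Therefore

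$$\sum_j\omega_j\|H(I-U)v_j\|^2\le4h\cdot h^{-4},\qquad\sum_j\omega_j\|U(I-P)v_j\|^2\le h^4\cdot h^{-8}.\tag{13}$$

Call $j$ *exceptional* if $\|H(I-U)v_j\|^2+\|U(I-P)v_j\|^2>1/(64\tau)$. We distinguish three cases.

*Exceptional indices.* By Eq. (13) and Markov's inequality, their total weight is at most $320\tau h^{-3}\le320h^{-2}$. They contribute at most $640q/h^2$ to $\sum_j\omega_jr_j$.

*Other indices with $\eta_j\le1/(16\tau)$.* Here $\|Hv_j\|\le\sqrt{\eta_j}+1/(8\sqrt\tau)\le1/(2\sqrt\tau)$. By Eq. (8), $\|(P-H)v_j\|^2\ge3/(4\tau)$. Hence $v_j^TMv_j\ge3/(4\tau Y)$, and Eq. (6) gives $r_j\le\frac43(\tau+q/h)\le3q/h$.

*Other indices with $\eta_j>1/(16\tau)$.* Here $\|Pv_j\|\ge\|UPv_j\|\ge\sqrt{\eta_j}-1/(8\sqrt\tau)\ge\sqrt{\eta_j}/2$. Eq. (8) gives $r_j\le(4+T(\tau))/\eta_j$.

Adding the three contributions, we obtain

$$\sum_j\omega_jr_j\le\frac{643\,q}h+(4+T(\tau))B(\tau),\qquad B(\tau)=\sum_{j:\,16\tau\eta_j>1}\frac{\omega_j}{\eta_j}.\tag{14}$$

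Termwise integration gives $\int_0^\infty B(\tau)\tau^{-2}d\tau\le16$, and Eq. (12) gives $\int_2^h(4+T)\le3q$. By the Cauchy–Schwarz inequality,

$$\int_2^h\sqrt{(4+T(\tau))B(\tau)}\;\frac{d\tau}\tau\le\sqrt{48q}.$$

Some $\tau\in[2,h]$ therefore has $(4+T)B\le48q/\ln^2(h/2)$. Since $\ln(h/2)\ge(\ln q)/32$, Eq. (14) proves the bound. For the VRE, take $\omega_j=1/(F\Sigma_{jj}K_{jj})$. $\square$

Theorems 1, 3 and 4 together give the exact orders.

**Corollary.** *As $q\to\infty$, with suprema over all covariance matrices having at most $q$ sources,*

$$\sup\gamma_{\max}=\Theta\Big(\frac q{\ln q}\Big),\qquad\sup\gamma_{\rm VRE}=\Theta\Big(\frac q{\ln^2q}\Big).$$

## 5. Illustrative examples

### 5.1. Size of the guarantee

Substitution in Eq. (11) gives the following bounds.

| $q$ | 1 | 2 | 3 | 5 | 7 | 100 |
|---|---|---|---|---|---|---|
| $R_q<$ | 1.8 | 2.2 | 2.5 | 3 | 3.4 | 14.5 |

The two numerical examples of [5] have five and seven sources. At the population level, each admits one PCA model that reconstructs all its variables within a factor 3 or 3.4, respectively, of the optimum. This remains true for any positive noise variances.

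### 5.2. Failure of the correlation scaling

Let $\varepsilon>0$ be small, and put $g=(\varepsilon,\varepsilon,g_3)^T$ with $g_3=\sqrt{1-\varepsilon^4}$. Let $(y_1,y_2,x_5)=g^Ts+(\nu_1,\nu_2,\nu_3)$, where $s,\nu_1,\nu_2,\nu_3$ are independent with variances $1,\varepsilon^4,\varepsilon^2,\varepsilon^4$. Denote the covariance matrix of this triple by $B$. Take further independent variables $t_1,t_2$ with $\operatorname{var}t_i=2-B_{ii}$, and set

$$x_{1,2}=(t_1\pm y_1)/\sqrt2,\qquad x_{3,4}=(t_2\pm y_2)/\sqrt2 .$$

Then $\Sigma$ is a correlation matrix with at most three sources, for $\Psi=\operatorname{diag}(\varepsilon^4,\varepsilon^4,\varepsilon^2,\varepsilon^2,\varepsilon^4)$. The variable $x_5$ is quasi-independent, since its correlations with the others are $O(\varepsilon)$. Nevertheless, $g_3y_1/\varepsilon$ predicts it with error variance at most $2\varepsilon^2$. Each other variable is predicted by its partner with error variance at most $4\varepsilon^2$. Thus $F\le18\varepsilon^2$.

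Under the correlation scaling, the first two PCs are $t_1$ and $t_2$, and the others are those of $B$.

- For $\ell\le2$, we have $\sigma_5^2=1$.
- For $\ell=3$, the leading eigenvector $p$ of $B$ has $p_i\propto g_i/(\lambda-\operatorname{var}\nu_i)$ with $\lambda\to1$. The reconstruction of $x_5$ is $p_3(p_1y_1+p_2y_2)/(p_1^2+p_2^2)$. It contains $\nu_2$ with coefficient $(1+o(1))/(2\varepsilon)$, so $\sigma_5^2\ge1/4-o(1)$.
- For $\ell=4$, the residual eigenvector of $B$ is proportional to $(g_3,0,-\varepsilon)$, so $\sigma_3^2=\infty$.

The minimum of the usual VRE is therefore at least $1/4-o(1)$, and its ratio to $F$ is unbounded as $\varepsilon\to0$. Theorem 3 gives a scaling with $\mathrm{VRE}\le45\varepsilon^2$.

### 5.3. Failure of noise whitening

Let $x_1$ and $x_2$ measure one source of variance $a$, and let $x_3$ measure an independent source of variance $3a$. All noises have unit variance. With $D=\Psi=I$, the choice $\ell=0$ gives $r_1=(a+1)^2/(2a+1)$, and every $\ell\ge1$ gives $r_3=\infty$. With $D=\operatorname{diag}(1,1,3a+1)$ and $\ell=1$, we obtain

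$$r_1=r_2=\frac{2a+2}{2a+1},\qquad r_3=1 .$$

The repair consists of treating the whole variance of the independent variable as noise.

## 6. Conclusions

The reconstruction failures of correlation-based PCA can be arbitrarily large, even with five variables. A change of units reduces them to a factor that depends only on the number of sources. The unavoidable worst-case loss has order $q/\ln q$ for a single variable and $q/\ln^2q$ for the VRE criterion. The value of the IUV criterion has no comparable guarantee from two sources onward.

The explicit bound of Theorem 3 is useful for small $q$. The constants in Theorems 1 and 4 are poor, and these two theorems serve only to identify the orders. The leading constants and the effect of estimating $\Sigma$ from finitely many samples remain open.

## Appendix A. Proof of the limitations of the VRE and IUV criteria

### A.1. Construction

Take integers $\rho\ge1$, $L\ge1$, $\theta\ge2$ and $n'\ge1$ with $\theta^L\ge8\rho$. Put

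$$b=\frac1{200\,\theta^2\rho},\qquad\delta=\frac b8,\qquad n=\frac{1600}{b^2}.$$

Let $u,u_1,\dots,u_L$ be orthonormal, and put $u_0=u_{L+1}=0$. A *type* is a triple $(i,s,t)$ with *level* $i\in\{0,\dots,L\}$, $s\in\{-1,1\}$ and $t\in\{-1,0,1\}$. Its *core vector* is

$$w(i,s,t)=a_iu+b(su_i+tu_{i+1}),\qquad a_i=\theta^{i-L}.$$

Each type below level $L$ has $2n$ *cells*, and each type at level $L$ has $2n'$ cells. A cell $k$ has the core vector $w_k$ of its type. It also has two new unit vectors $e_k,f_k$, orthogonal to each other and to all the other basis vectors. Put $\beta_k=1$ below level $L$ and $\beta_k=\delta$ at level $L$. There are two versions of the construction:

- in the *single version*, cell $k$ contains the vector $w_k+\beta_ke_k$;
- in the *twin version*, it contains the two vectors $w_k+\beta_ke_k\pm\delta f_k$.

In either version, the resulting vectors $v_j$ are linearly independent and satisfy $\|v_j\|\ge1$.

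**Lemma 3.** *In either version, consider any PCA model of the covariance matrix $(V^TV)^{-1}$. There is a type for which at least half of the cells contain a variable with $\sigma_j^2>\rho^2$.*

### A.2. Proof of Lemma 3

Normalize $D$ so that Eq. (4) holds. Call a vector $p$ *$\rho$-good* if $Mp\ne0$ and $\|Mp\|\le\rho\,p^TMp$. By Eq. (5), $v_j$ is $\rho$-good exactly when $\sigma_j^2\le\rho^2$. Call a cell *good* if all its vectors are $\rho$-good. Suppose, for a contradiction, that more than half of the cells of every type are good.

**Step 1.** *If a good cell $k$ below level $L$ has $\sum_{j\in k}d_j\le1/4$, then $w_k$ is $4\rho$-good.*

Fix $a>\ell$, and put $y_j=\langle g_a,v_j\rangle$ for $j\in k$. The vector $v_j-w_k$ is orthogonal to the vectors of all other cells. From $g_a=\lambda_aSg_a$ we obtain

$$y_j=\langle g_a,w_k\rangle+\lambda_a\sum_{j'\in k}d_{j'}\langle v_j-w_k,v_{j'}\rangle\,y_{j'} .$$

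The inner products in the sum lie in $[0,2]$, and $\lambda_a\le1$. The coefficient matrix is thus nonnegative with row sums at most $1/2$. Its Neumann series gives $y_j=\varphi_{aj}\langle g_a,w_k\rangle$ with $1\le\varphi_{aj}\le2$. Consequently $Mw_k\neq0$ and

$$\|Mw_k\|\le\|Mv_j\|\le\rho\,v_j^TMv_j\le4\rho\,w_k^TMw_k .$$

**Step 2.** *If a core vector $w$ below level $L$ is not $4\rho$-good, then $\|(I-P)w\|\le b/8$.*

By Step 1, every good cell of this type contains a vector of weight $d_j>1/8$. Choose $n$ such vectors from distinct cells, and let $y$ be a unit vector with $Py=0$. Eq. (4) gives $\sum_j\langle y,v_j\rangle^2\le8$ over the chosen vectors. The differences $v_j-w$ are orthogonal with squared norms at most 2, so $\sum_j\langle y,v_j-w\rangle^2\le2$. Hence $\sqrt n\,|\langle y,w\rangle|\le\sqrt8+\sqrt2<5$, and $5/\sqrt n=b/8$.

**Step 3.** *Let $1\le i\le L$ and $\|(I-P)u_i\|\le1/4$. If, for some $t$, the vectors $p_\pm$ satisfy $\|p_\pm-w(i,\pm1,t)\|\le b/4$, then they are not both $4\rho$-good.*

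Suppose that both are. Put $\Delta=p_+-p_-$. Since $\|\Delta-2bu_i\|\le b/2$,

$$\|\Delta\|\le3b,\qquad\langle u_i,P\Delta\rangle\ge2b\cdot\tfrac{15}{16}-\tfrac b2\ge b.\tag{A.1}$$

Let $p$ be the one of $p_\pm$ with the larger value $\mu=p^TMp$, and put $z=Mp/\mu$. Then

$$\|z\|\le4\rho,\qquad\langle z,p\rangle=1,\qquad z^TSz=1/\mu,$$

$$\Delta^TM\Delta\le\|\Delta\|\,(\|Mp_+\|+\|Mp_-\|)\le24b\rho\mu .$$

Define $\alpha_j=d_j\langle v_j,M\Delta\rangle$. The identities $SM=P$ and $MSM=M$ give $\sum_j\alpha_jv_j=P\Delta$ and $\sum_j\alpha_j^2/d_j=\Delta^TM\Delta$. The Cauchy–Schwarz inequality now eliminates the unknown weights:

$$\sum_j|\alpha_j|\,|\langle z,v_j\rangle|\le\big(\Delta^TM\Delta\cdot z^TSz\big)^{1/2}\le\sqrt{24b\rho}<\frac{0.35}\theta.\tag{A.2}$$

We next bound the same sum from below. Put $\bar\alpha_k=\sum_{j\in k}\alpha_j$, and let $\mathcal I$ be the set of cells at levels $i-1$ and $i$. Only these cells have a component along $u_i$, and its size is at most $b$. Eq. (A.1) therefore gives

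$$\sum_{k\in\mathcal I}|\bar\alpha_k|\ge1.\tag{A.3}$$

Since $\|p-a_iu\|\le2b$, we have $a_i\langle z,u\rangle\ge1-8b\rho>0$. For $j\in k\in\mathcal I$, the vector $v_j-\beta_ke_k$ lies within $2b$ of $a_{i-1}u$ or of $a_iu$. Thus

$$\langle z,v_j\rangle-\beta_k\langle z,e_k\rangle\ge\frac{1-8b\rho}\theta-8b\rho\ge\frac1{2\theta}.$$

It follows that

$$\sum_{j\in k}|\alpha_j|\,|\langle z,v_j\rangle|\ge|\bar\alpha_k|\Big(\frac1{2\theta}-\beta_k|\langle z,e_k\rangle|\Big),$$

the inequality being trivial when the bracket is negative. Moreover, $\beta_k\bar\alpha_k=\langle e_k,P\Delta\rangle$, so

$$\sum_k\beta_k|\bar\alpha_k|\,|\langle z,e_k\rangle|\le\|\Delta\|\,\|z\|\le12b\rho\le\frac{0.03}\theta .$$

Together with Eq. (A.3), this shows that the left side of Eq. (A.2) is at least $0.47/\theta$, a contradiction.

**Step 4.** *Induction over the levels.*

For $i<L$, let $(\mathrm H_i)$ be the following statement: for each $t$, at least one of $w(i,1,t)$ and $w(i,-1,t)$ is not $4\rho$-good.

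By the Cauchy–Schwarz inequality, a $4\rho$-good vector has norm at least $1/(4\rho)$. The core vectors at level 0 have norm at most $\theta^{-L}+b<1/(4\rho)$. Hence $(\mathrm H_0)$ holds.

Assume $(\mathrm H_i)$. There are three values of $t$ and two signs. So for some $s$ and some $t\ne t'$, neither $w(i,s,t)$ nor $w(i,s,t')$ is $4\rho$-good. Their difference is $(t-t')bu_{i+1}$, and Step 2 gives

$$\|(I-P)u_{i+1}\|\le1/4 .$$

If $i+1<L$, Step 3 applied to the core vectors yields $(\mathrm H_{i+1})$. We conclude that $\|(I-P)u_L\|\le1/4$.

Finally, choose vectors $p_\pm$ from good cells of the types $(L,\pm1,0)$. They are $\rho$-good and lie within $\sqrt2\,\delta<b/4$ of their core vectors. This contradicts Step 3. $\square$

### A.3. Proof of Theorem 1

Use the twin version with $L\ge3$, $\theta=2$, $\rho=2^{L-3}$ and $n'=n$. Put $\Sigma=(V^TV)^{-1}$. The number of variables is $m_L=24(L+1)n$, and $n$ is an absolute constant times $\rho^2$. Since $K_{jj}\ge1$, Lemma 3 gives $\gamma_{\max}\ge\rho^2$.

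Let $\xi_j$ be the $j$th coordinate vector. We use the identity

$$\big((V^TV)^{-1}\big)_{jj}=\min\{\|y\|^2:V^Ty=\xi_j\}.\tag{A.4}$$

For $j\in k$, subtracting the constraints of the two twins gives $|\langle y,f_k\rangle|=1/(2\delta)$. The vector $y=e_k/(2\beta_k)\pm f_k/(2\delta)$, with the sign of $v_j$, is feasible. Hence

$$\frac1{4\delta^2}\le\Sigma_{jj}\le\frac1{2\delta^2}.$$

It follows that $F\le4\delta^2m_L$, while Lemma 3 gives $\mathrm{VRE}\ge2\delta^2n\rho^2$ for every PCA model. Therefore

$$\gamma_{\rm VRE}\ge\frac{\rho^2}{48(L+1)}.$$

For large $q$, take the largest $L$ with $m_L\le q$. Then $\Sigma$ has at most $q$ sources. Since $m_{L+1}\le5m_L$, we have $m_L>q/5$. Also $L=O(\ln q)$, so $\rho^2$ is at least a constant times $q/\ln q$. This proves both bounds for large $q$. For the remaining $q$, they follow by decreasing $c$, since both ratios are at least 1. $\square$

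### A.4. Proof of the second assertion of Theorem 2

Use the single version with $L=1$, $\theta=8\rho$ and $n'=n/\delta^2$. This time put $\Sigma=V^TV$. The core vectors lie in the plane spanned by $u$ and $u_1$, so $\Sigma$ has at most two sources, with $\Psi=\operatorname{diag}(\beta_k^2)$. The IUV of $\Sigma$ is the VRE of $K=(V^TV)^{-1}$, to which Lemma 3 applies.

Let $j$ be the variable of cell $k$. In Eq. (A.4), the vector $e_k/\beta_k$ is feasible. Every feasible $y$ satisfies $\beta_k\langle y,e_k-e_{k'}\rangle=1$ for any other cell $k'$ of the same type. Thus

$$\frac1{2\beta_k^2}\le K_{jj}\le\frac1{\beta_k^2}.$$

Since $\Sigma_{jj}\ge1$, we get $F\le2(12n+12n'\delta^2)=48n$.

If the type given by Lemma 3 is at level 0, the IUV contains at least $n$ terms exceeding $\rho^2$. If it is at level 1, the IUV contains at least $n'$ terms exceeding $\rho^2\delta^2$. In both cases $\mathrm{IUV}\ge n\rho^2$. Hence $\gamma_{\rm IUV}(\Sigma)\ge\rho^2/48$, and $\rho$ is arbitrary. $\square$

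## References

[1] R. Dunia, S.J. Qin, T.F. Edgar, T.J. McAvoy, Identification of faulty sensors using principal component analysis, AIChE J. 42 (1996) 2797–2812.

[2] R. Dunia, S.J. Qin, A unified geometric approach to process and sensor fault identification and reconstruction: the unidimensional fault case, Comput. Chem. Eng. 22 (1998) 927–943.

[3] S.J. Qin, R. Dunia, Determining the number of principal components for best reconstruction, J. Process Control 10 (2000) 245–250.

[4] S. Valle, W. Li, S.J. Qin, Selection of the number of principal components: the variance of the reconstruction error criterion with a comparison to other methods, Ind. Eng. Chem. Res. 38 (1999) 4389–4401.

[5] B. Mnassri, E.M. El Adel, M. Ouladsine, Analysis and comparison of an improved unreconstructed variance criterion to other criteria for estimating the dimension of PCA model, J. Process Control 44 (2016) 207–223.

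[6] P.R.C. Nelson, P.A. Taylor, J.F. MacGregor, Missing data methods in PCA and PLS: score calculations with incomplete observations, Chemom. Intell. Lab. Syst. 35 (1996) 45–65.

[7] F. Arteaga, A. Ferrer, Dealing with missing data in MSPC: several methods, different interpretations, some examples, J. Chemom. 16 (2002) 408–418.

[8] D.T. Andrews, P.D. Wentzell, Applications of maximum likelihood principal component analysis: incomplete data sets and calibration transfer, Anal. Chim. Acta 350 (1997) 341–352.

[9] S. Narasimhan, S.L. Shah, Model identification and error covariance matrix estimation from noisy data using PCA, Control Eng. Pract. 16 (2008) 146–155.

[10] A. Shapiro, Weighted minimum trace factor analysis, Psychometrika 47 (1982) 243–264.

[11] J. Landy, A scale invariance property of PCA, arXiv:2609.11016, 2026.

[12] G. Kutyniok, K.A. Okoudjou, F. Philipp, E.K. Tuley, Scalable frames, Linear Algebra Appl. 438 (2013) 2225–2238.

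[13] P. Casazza, X. Chen, Frame scalings: a condition number approach, arXiv:1510.01653, 2015.

[14] R.A. Horn, C.R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, Cambridge, 2013.

[15] R. Koenker, G. Bassett, Regression quantiles, Econometrica 46 (1978) 33–50.
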